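# ERGODICITY IN ANNEALING DIFFUSIONS WITH ANALYTIC COSTS: THE EXACT LIMIT ON THE SPEED OF COOLING

Claude

*Autonomous unpublished manuscript*

For finite annealing chains with well-behaved acceptance probabilities, weak and strong ergodicity are equivalent under every decreasing temperature schedule. We determine how much of this equivalence survives for annealing diffusions with a real-analytic cost on a compact manifold. Let $\beta$ be the inverse temperature, and let $\varphi(L)\ge\sqrt L$ be continuous and nondecreasing. The equivalence holds for all such costs and all monotone schedules with $\beta'\le\exp\varphi(\log\beta)$ if and only if $\int^\infty\varphi(L)L^{-2}\,dL<\infty$. When the integral converges, the limit is that of the Gibbs distributions, however degenerate the minima. When it diverges, one explicit cost admits weakly ergodic schedules under which the state distribution oscillates forever, even though the temperature tends to zero as slowly as one pleases.

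---

Many optimization problems in continuous variables have a large and singular set of optimal solutions. When such a problem is solved by simulated annealing, one wants to know which optima the method selects. A prior question is whether it makes a definite selection at all, that is, whether its state converges in distribution.

For finite problems, Anily and Federgruen (1987) gave a very general answer. Suppose the transition probabilities are well-behaved functions of a control parameter that decreases to zero. If the chain forgets its starting state, then it converges in distribution, and the limit is that of the steady-state distributions. Nothing need be known about the eigenvalues of the chain, and the parameter may decrease as irregularly as one likes. This paper settles the corresponding question for diffusions with analytic costs on compact manifolds.

Let $M$ be a compact connected real-analytic manifold, without boundary, with a smooth Riemannian metric. Let $U:M\to\mathbb R$ be real analytic, normalized so that $\min U=0$. We call $(M,U)$ an *analytic problem*. A *schedule* is a continuous, piecewise $C^1$, nondecreasing function $\beta:[0,\infty)\to[3,\infty)$ that tends to infinity. We call $L=\log\beta$ the *level*.

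The annealing diffusion has generator
$$\beta(t)^{-1}\Delta-\nabla U\cdot\nabla$$
and transition operators $P^{(t_0,t)}$. At fixed $\beta$, its steady state is the Gibbs distribution $\pi_\beta\propto e^{-\beta U}$. We identify distributions with their densities and write $\|\cdot\|$ for the $L^1$ norm.

The process is *weakly ergodic* if $\|\mu P^{(t_0,t)}-\tilde\mu P^{(t_0,t)}\|\to0$ as $t\to\infty$, for all $t_0$ and all distributions $\mu,\tilde\mu$.

The process is *strongly ergodic* if, in addition, $\mu P^{(t_0,t)}$ converges weakly.

We show that the two concepts are not equivalent for all schedules, and that no lower bound on the temperature that tends to zero makes them so. A bound on the derivative $\beta'$ can restore the equivalence, and we find which bounds do. For example, the restriction
$$\beta'\le\beta^{1/(\log\log\beta)^p}\qquad\text{for large }t \tag{1}$$
guarantees equivalence for all analytic problems if $p>1$, but not if $p=1$. The general criterion is Theorem 3. It does not depend on the dimension, on the barriers between minima, or on the singularities of the optimal set.

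Section 1 contains preliminary results. Section 2 proves that the criterion is sufficient, and Section 3 that it is necessary. Section 4 draws the consequences for logarithmic cooling.

Convergence of annealing diffusions under logarithmic schedules was established by Geman and Hwang (1986), Chiang, Hwang and Sheu (1987), and Holley, Kusuoka and Stroock (1989); see also Fournier and Tardif (2021). Bras and Pagès (2021) allow certain degenerate isolated minima, and Habring and Zach (2026) treat general annealing paths through log-Sobolev constants. These analyses weigh the cooling rate against a rate of mixing, whereas weak ergodicity supplies no rate.

Limits of Gibbs distributions were studied by Hwang (1980). The analysis of Laplace integrals by resolution of singularities is classical; see Arnold, Gusein-Zade and Varchenko (1988) and Watanabe (2009). For recent work on annealing and the selection of minimizers in singular landscapes, see Wang and Zhu (2026). Closest in method to our sufficiency proof are Guo, Tao and Chen (2025), who bound the annealing error, without a mixing assumption, by the Wasserstein action of the path of steady states. Our Lemma 1 combines that idea with the bounded variation test of Isaacson and Madsen (1976). Lemma 4 adapts the averaging method of Legoll and Lelièvre (2010).

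## 1. Preliminaries

Throughout, $c$ and $C$ are positive constants that depend only on the problem and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

**Definition 1.** A *speed limit* is a continuous nondecreasing function $\varphi$ on $[1,\infty)$ with $\varphi(L)\ge\sqrt L$. A schedule *obeys* $\varphi$ if $\beta'\le e^{\varphi(\log\beta)}$ for all large $t$.

The condition to be studied is
$$\int_1^\infty\frac{\varphi(L)}{L^2}\,dL<\infty. \tag{2}$$
The function $\sqrt L$ satisfies (2). Our positive results therefore cover every schedule for which $\beta'$ is bounded by a constant or by a power of $\log\beta$.

Some assumption beyond smoothness of the cost is unavoidable.

**Example 1.** Let $U\ge0$ be a smooth function on the circle with exactly two zeros. In local arclength coordinates, let it equal $e^{-1/|x|}$ near the first zero and $e^{-(2+\sin\log|x|)/|x|}$ near the second. The integral of $e^{-\beta U}$ over each well is asymptotic to the length of the set $\{U\le1/\beta\}$ in that well. The ratio of the two Gibbs weights thus oscillates between 1 and 3. A schedule with $\beta'\le1$ and sufficiently long pauses is weakly ergodic and reproduces this oscillation.

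The finite theory rests on the fact that the steady-state distributions have bounded variation in $L^1$. This fails here even at a quadratic minimum, since $\|\partial_L\pi_\beta\|$ then tends to a positive constant. The following test allows part of the variation to be absorbed by moving mass over short distances.

**Lemma 1.** *Let $\nu_t$, $t_0\le t\le t_1$, be positive probability densities, smooth in space, and continuous and piecewise $C^1$ in time. Write $\pi=\pi_{\beta(t)}$ and define the residual*
$$\rho_t=\partial_t\nu_t-\beta^{-1}\operatorname{div}\big(\pi\nabla(\nu_t/\pi)\big).$$
*Suppose that, for every smooth $F$ with $0\le F\le1$,*
$$\Big|\int F\rho_t\Big|\le a(t)+b(t)\Big(\int|\nabla F|^2\nu_t\Big)^{1/2}. \tag{3}$$
*Then*
$$\|\nu_{t_0}P^{(t_0,t_1)}-\nu_{t_1}\|^2\le\int_{t_0}^{t_1}(8a+2\beta b^2)\,dt.$$
*If a group of isometries preserves $U$ and every $\nu_t$, it suffices to verify (3) for invariant $F$.*

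**Proof.** The density $\mu_t=\nu_{t_0}P^{(t_0,t)}$ has residual zero. Put
$$v=\frac{\mu_t}{\nu_t},\qquad H=\int\frac{v}{1+v}\,\nu_t,\qquad F=\frac{v^2}{(1+v)^2}.$$
In the presence of a group, $F$ is invariant. Differentiation and integration by parts give
$$H'=\frac1\beta\int\frac{2|\nabla v|^2}{(1+v)^3}\,\nu_t+\int F\rho_t .$$
Since $2v^2\le(1+v)^3$, the first integral is at least $\int|\nabla F|^2\nu_t$. Hence (3) implies $H'\ge-a-\beta b^2/4$. Finally, $H(t_0)=1/2$, and the Cauchy–Schwarz inequality gives
$$\|\mu_t-\nu_t\|^2\le2\int\frac{(v-1)^2}{v+1}\,\nu_t=8\Big(\frac12-H\Big).\qquad\blacksquare$$

Analyticity enters only through the next lemma. We write $d=\dim M$ and $y^k=\prod_i y_i^{k_i}$.

**Lemma 2** (see Hironaka 1964, and Bierstone and Milman 1997). *Let $(M,U)$ be an analytic problem with $U\not\equiv0$. There are finitely many smooth maps $\sigma:[0,1]^d\to M$, called charts, each with multi-indices $k\ne0$ and $h$, a constant $e_\sigma>0$, and a smooth weight $b_\sigma\ge0$ with $b_\sigma(0)>0$, such that $U(\sigma(y))=e_\sigma y^k$ and*
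$$\int_MF\chi=\sum_\sigma\int_{[0,1]^d}F(\sigma(y))\,b_\sigma(y)\,y^h\,dy$$
*for all bounded measurable $F$. Here $0\le\chi\le1$, and $\chi=1$ near $\{U=0\}$.*

Indeed, the cited theorem gives a proper analytic map onto $M$ that is an isomorphism away from the null set $\{U=0\}$. Under this map, $U$ and the Jacobian become, locally, monomials times nonvanishing factors. The factor multiplying $U$ can be absorbed into one coordinate. A partition of unity and a subdivision into orthants then give the stated form.

## 2. Weak and Strong Ergodicity: A Sufficient Condition

We first show that, if transport over distances of order $e^{-\ell}$ is permitted, the remaining variation of $\pi_\beta$ is only of order $\ell/L^2+e^{-\ell}$ per unit of level.

**Proposition 1.** *For every analytic problem, all large $L$, all $\ell$ with $1\le\ell\le cL$, and all smooth $F$ with $0\le F\le1$,*
$$\Big|\frac d{dL}\int F\pi_\beta\Big|\le C\frac{\ell}{L^2}+Ce^{-\ell}\Big(1+\int|\nabla F|\,\pi_\beta\Big). \tag{4}$$

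**Proof.** We may assume $U\not\equiv0$. Put $s=\beta U$. The derivative in (4) is minus the covariance of $F$ and $s$. It therefore suffices to bound $|\int F(s-\bar s)\pi_\beta|$ by the right side of (4), for some number $\bar s$ independent of $F$. The covariance is then controlled by applying this bound to $F$ and to 1.

Consider one chart. Let $\lambda_\sigma=\min_i(h_i+1)/k_i$, where the ratio is infinite if $k_i=0$, and let $I$ be the set of minimizing indices. Put $u_i=-\log y_i$ and $\kappa_i=h_i+1-\lambda_\sigma k_i$, so that $\kappa_i>0$ for $i\notin I$. Then
$$e^{-s}y^h\,dy=(e_\sigma\beta)^{-\lambda_\sigma}d\omega,\qquad d\omega=s^{\lambda_\sigma}e^{-s}\exp\Big(-\sum_{i\notin I}\kappa_iu_i\Big)du,$$
and
$$\sum_ik_iu_i=L+\log(e_\sigma/s). \tag{5}$$

Let $W=1+|\log s|+\sum_{i\notin I}u_i$. Replace any one of the variables indexed by $I$ with $\log s$. By (5), the others lie in $[0,L+C+|\log s|]$. Integration gives
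$$\int(1+s)W^2\,d\omega\le CL^{|I|-1}. \tag{6}$$
If $|I|\ge2$ and $i\in I$, we may replace a variable other than $u_i$, and obtain
$$\omega\{u_i\le\ell\}\le C\ell L^{|I|-2}. \tag{7}$$

Also, $\int b_\sigma\,d\omega\ge cL^{|I|-1}$. To see this, fix a large $u_0$. Restrict $s$ to $[1,2]$, the variables outside $I$ to $[u_0,u_0+1]$, and the remaining $|I|-1$ variables to $[u_0,cL]$. Then $y$ is near 0, where $b_\sigma$ is bounded below.

Let $\lambda=\min_\sigma\lambda_\sigma$, and let $j+1$ be the largest value of $|I|$ among the charts with $\lambda_\sigma=\lambda$. We have shown that
$$\int_Me^{-\beta U}\asymp\beta^{-\lambda}L^j. \tag{8}$$
Take $\bar s=\lambda-j/L$. By (6) and (8), the charts with $\lambda_\sigma>\lambda$ contribute $O(L^{-2})$ to $\int F(s-\bar s)\pi_\beta$. So does the part of $M$ weighted by $1-\chi$.

In a chart with $\lambda_\sigma=\lambda$, define
$$v_i=(u_i-\ell)^+,\qquad S=\sum_{i\in I}k_iv_i,\qquad \xi=\frac{\sum_{i\in I}v_i\,\partial/\partial u_i}{\max(S,L/2)} .$$
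The field $\xi$ is bounded, Lipschitz, and tangent to the boundary of the orthant. Let $D$ be its divergence with respect to $\omega$. Note that $\partial/\partial u_i=-y_i\,\partial/\partial y_i$, and that $y_i\le e^{-\ell}$ wherever $v_i>0$. Integration by parts thus yields
$$\Big|\int Fb_\sigma D\,d\omega\Big|=\Big|\int\xi(Fb_\sigma)\,d\omega\Big|\le Ce^{-\ell}\int\big(1+b_\sigma|\nabla F|\big)\,d\omega. \tag{9}$$

It remains to compare $D$ with $s-\bar s$. By (5), $|S-L|\le C(\ell+W)$. Let $m$ be the number of indices $i\in I$ with $v_i>0$. On $\{S>L/2\}$ we have $\xi(\log s)=-1$, and the ordinary divergence of $\xi$ is $(m-1)/S$. Hence, on this set,
$$D=s-\lambda+\frac{m-1}S,\qquad |D-(s-\bar s)|\le\frac{C(\ell+W)}{L^2}+\frac CL\,\mathbf 1\{m\ne j+1\}. \tag{10}$$
The set $\{S>L/2,\ m\ne j+1\}$ has $\omega$-measure at most $C\ell L^{j-1}$. This follows from (6) if $|I|\le j$, and from (7) if $|I|=j+1\ge2$. If $|I|=j+1=1$, the set is empty.

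On $\{S\le L/2\}$ we have $W\ge L/C$, provided the constant in $\ell\le cL$ is small enough. There,
$$|D-(s-\bar s)|\le C(1+s)\le C(1+s)W^2/L^2.$$

In view of (6), these bounds give $\int|D-(s-\bar s)|\,d\omega\le C\ell L^{j-2}$. Add (9), sum over the charts, and normalize by (8). $\blacksquare$

With $\ell=\sqrt L$, the right side of (4) is integrable in $L$ for each fixed $F$. We recover the known fact that $\pi_\beta$ has a weak limit, which we denote by $\pi_\infty$.

**Theorem 1.** *Consider an analytic problem and a schedule that obeys a speed limit satisfying (2).*

(a) *For all large $t_0$,*
$$\sup_{t\ge t_0}\big\|\pi_{\beta(t_0)}P^{(t_0,t)}-\pi_{\beta(t)}\big\|^2\le C\int_{\log\beta(t_0)}^\infty\frac{\varphi(L)}{L^2}\,dL.$$

(b) *If the process is weakly ergodic, then $\|\mu P^{(t_0,t)}-\pi_{\beta(t)}\|\to0$ for all $\mu$ and $t_0$. In particular, the process is strongly ergodic with limit $\pi_\infty$.*

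**Proof.** (a) Monotonicity gives $\varphi(L)/L\le\int_L^\infty\varphi(l)l^{-2}\,dl\to0$. We may therefore take $\ell=\varphi(L)$ in Proposition 1. Apply Lemma 1 to $\nu_t=\pi_{\beta(t)}$, whose residual is $L'\partial_L\pi_\beta$. Since $e^{-\varphi}\le CL^{-2}$, condition (3) holds with
$$a=CL'\varphi(L)/L^2,\qquad b=CL'e^{-\varphi(L)}.$$
As $\beta L'=\beta'\le e^{\varphi}$, we have $\beta b^2\le CL'e^{-\varphi}\le Ca$. Integration proves (a).

(b) For $t_0\le t_1\le t$, the norm in question is at most
$$\big\|(\mu P^{(t_0,t_1)}-\pi_{\beta(t_1)})P^{(t_1,t)}\big\|+\big\|\pi_{\beta(t_1)}P^{(t_1,t)}-\pi_{\beta(t)}\big\|.$$
Let $t\to\infty$ and then $t_1\to\infty$. $\blacksquare$

## 3. Necessity of the Condition

We now construct one problem that defeats every speed limit violating (2).

**Example 2.** Let $M=S^3\times\mathbb{RP}^1\times\mathbb{RP}^9$, with the standard product metric. We call the product of the last two factors the *fiber*, and use the following coordinates.

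- For $x\in S^3$, let $|x|$ be the distance to a fixed pole, and let $q(x)=(1-\cos|x|)^3$.
- A point of $\mathbb{RP}^1$ is an angle $\theta$ modulo $\pi$.
- A point of $\mathbb{RP}^9$ is a pair of unit vectors $\pm(w_0,w)$, with $w\in\mathbb R^9$. Put $R=|w|$ and $\sin\alpha=|w_1|/R$, where $0\le\alpha\le\pi/2$.

Define
$$U=B^2\sin^2\theta+R^{30},\qquad B=R^5(\sin^2\alpha+R^2)^{1/2}(\cos^22\alpha+q+R^2).$$
This cost is analytic, because
$$B^2=(w_1^2+R^4)\big[(R^2-2w_1^2)^2+R^4(q+R^2)\big]^2 .$$

The idea behind the example is as follows. The Gibbs density of $x$ is roughly proportional to $L+|x|^{-3}$, truncated at a radius that is exponentially small in $L$. The second term creates a trap at the pole. The trap holds a fixed share of the mass, spread evenly over a number of length scales proportional to $L$. Cooling at the speed limit strands the mass in the outermost $\varphi(L)$ or so of these scales. If (2) fails, repeated losses empty the trap. The stranded mass then diffuses away, since a diffusion in three dimensions does not find a point. A long pause refills the trap, and the cycle can start again.

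The next three lemmas make this precise. Let $\delta=\beta^{-1/30}$. Write $\pi_\beta=gp$, where $g$ is the marginal density of $x$ and $p$ is the conditional density on the fiber. Conditional expectations and variances are denoted by $E_x$ and $\operatorname{Var}_x$.

**Lemma 3.** *In Example 2, the following hold for large $L$, uniformly in $x$.*

(a) $g(x)\asymp\Gamma/L$, *where* $\Gamma=L+(|x|^3+\delta)^{-1}$.

(b) $E_x(\beta U)^2\le C$ *and* $E_x|\beta\nabla_xU|^2\le C(|x|+\delta^{1/3})^{-2}$.

(c) $|\nabla\log g|\le C\min\{|x|^{-1},\ 1+L^{-1}|x|^{-4}\}$.

(d) *If $F$ is smooth on the fiber, depends only on $(\theta,R,\alpha)$, and satisfies $0\le F\le1$, then*
$$\operatorname{Var}_xF\le C\delta+CL^7\delta\,E_x|\nabla F|^2 .$$

**Proof.** Put $z=R/\delta$ and $\eta=\sqrt\beta\,B\sin\theta$, with $|\theta|\le\pi/2$. Then $\beta U=\eta^2+z^{30}$. The volume element of the fiber is a constant multiple of
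$$R^8(1-R^2)^{-1/2}\cos^7\alpha\,dR\,d\alpha\,d\theta.$$
Let $K(\alpha,R)=R^5\cos^7\alpha/B$. Considering the neighborhoods of $\alpha=0$ and $\alpha=\pi/4$ separately, we find
$$\int_0^{\pi/8}K\,d\alpha\asymp\log(2/R),\qquad\int_{\pi/8}^{\pi/2}K\,d\alpha\asymp(q+R^2)^{-1/2}. \tag{11}$$
Since $q\asymp|x|^6$, the sum of these integrals is at most $C(1+1/z)\Gamma$. For $1\le z\le2$, it is at least $c\Gamma$.

Next, $\int e^{-\eta^2/2}d\theta\le C/(\sqrt\beta B)$. If $z\ge\delta^{1/3}$, then
$$\sqrt\beta\,B\ge\delta^{-15}R^8\ge\delta^{-4}, \tag{12}$$
and consequently $\int e^{-\eta^2}d\theta\ge c/(\sqrt\beta B)$. The fiber integral of $e^{-\beta U}$ is therefore of order $\beta^{-1/2}\delta^4\Gamma$. As $\int_{S^3}\Gamma\asymp L$, this proves (a).

The same computation shows that, for any $H\ge0$,
$$E_x\big[e^{\eta^2/2}H(z,\alpha)\big]\le\frac C\Gamma\int_0^{1/\delta}\!\!\int_0^{\pi/2} H\,K(\alpha,\delta z)\,\frac{z^3e^{-z^{30}}}{\sqrt{1-\delta^2z^2}}\,d\alpha\,dz. \tag{13}$$
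Now $\beta\nabla_xU=2\eta^2\nabla_x\log B$, and
$$|\nabla_x\log B|\le\frac{C|x|^5}{|x|^6+R^2}\le\frac{C(1+z^{-1/3})}{|x|+\delta^{1/3}} .$$
Thus (13) implies (b).

Since $\nabla\log g=-E_x[\beta\nabla_xU]$, part (b) gives the first bound in (c). For the second, note that $|\nabla_x\log B|$ is at most $C$ when $\alpha\le\pi/8$, and at most $C/|x|$ always. By (11) and (13), $E_x[\eta^2;\,\alpha>\pi/8]\le C/(L|x|^3)$. This proves (c).

For (d), consider the box
$$\mathcal B=\{|\eta|\le L,\ \ \delta^{1/3}\le z\le L,\ \ 0\le\alpha\le\pi/2\}.$$
By (13), its complement has conditional probability at most $C\delta$. On $\mathcal B$, the density of $(\eta,z,\alpha)$ is proportional, up to bounded factors, to $e^{-\eta^2}z^3e^{-z^{30}}K(\alpha,\delta z)$.

Replace $K(\alpha,\delta z)$ by $K(\alpha,\delta)$ to obtain a product of three densities. Each has a center $t_*$ with the following property: the mass beyond any point $t$, on the side away from $t_*$, is at most $CL$ times the density at $t$. For $\eta$ and $z$, this follows from unimodality. For $\alpha$, take $t_*=\pi/4$ and observe that $K(\cdot,\delta)$ is

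- comparable to $(\alpha+\delta)^{-1}$ on $[0,\pi/8]$;
- bounded below and comparable to a nondecreasing function on $[\pi/8,\pi/4]$;
- nonincreasing on $[\pi/4,\pi/2]$.

Integration by parts and the Cauchy–Schwarz inequality give $\int(F-F(t_*))^2\le CL^2\int (F')^2$ for each of the three densities. Their product thus has Poincaré constant at most $CL^2$. The ratio $K(\alpha,\delta z)/K(\alpha,\delta)$ lies in $[L^{-3},\delta^{-1}]$. Hence the true density on $\mathcal B$ has Poincaré constant at most $CL^5/\delta$ in the coordinates $(\eta,z,\alpha)$.

Finally, on $\mathcal B$ we have $|\sin\theta|\le L\delta^4$ by (12), while $|\partial_z\log B|\le C/z$ and $|\partial_\alpha\log B|\le C/R$. Each of the three coordinate vector fields therefore moves $\theta$ at a speed of at most $CL\delta^2$, and $w$ at a speed of at most $L\delta$. Passing to the Riemannian gradient multiplies the Poincaré constant by at most $CL^2\delta^2$. The complement of $\mathcal B$ adds at most $C\delta$ to the variance. $\blacksquare$

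Let $Y$ be the *reduced process* on $S^3$, with generator $\beta^{-1}(\Delta+\nabla\log g\cdot\nabla)$. A *segment* is a piece of a schedule on a bounded time interval. Its *intrinsic duration* is $\int dt/\beta$.

**Lemma 4.** *In Example 2, consider a segment that starts at level $L_0$, has intrinsic duration at most 2, and satisfies $\beta'\le\beta^{1/60}$. Start the annealing diffusion from $\pi_\beta$ and the reduced process from $g$. Then the $L^1$ distance between the final distributions of $x$ and of $Y$ tends to zero as $L_0\to\infty$, uniformly over such segments.*

**Proof.** Let $h_t$ be the density of $Y$, and let $J=\int|\nabla\log(h/g)|^2h$. Apply Lemma 1 to $\nu=hp$, with the group $O(1)\times O(8)$ acting on $w$. The residual is $\rho=\nu\zeta$, where
$$\zeta=L'\,\partial_L\log p-\beta^{-1}\nabla\log(h/g)\cdot\nabla_x\log p .$$
The functions $\partial_L\log p$ and $\nabla_x\log p$ are $-\beta U$ and $-\beta\nabla_xU$, centered by their conditional means. Hence $E_x\zeta=0$, and Lemma 3(b) gives
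$$N^2:=\int\zeta^2\nu\le C\big(L'^2+\beta^{-2}\delta^{-2/3}J\big).$$
By Lemma 3(d), condition (3) holds with $a=C\delta^{1/2}N$ and $b=CL^4\delta^{1/2}N$. Using $\beta L'\le\delta^{-1/2}$, we obtain
$$a+\beta b^2\le C\delta^{1/6}\Big(L'+\frac{1+J}\beta\Big). \tag{14}$$

The relative entropy $\int h\log(h/g)$ is nonnegative and starts at zero. Its derivative is
$$-J/\beta-L'\int h\,\partial_L\log g\le-J/\beta+CL',$$
again by Lemma 3(b). Thus $\int J\,dt/\beta\le Cl$ over the times at which $L\le l$. Splitting the segment at integer levels, we bound the integral of (14) by
$$C\sum_{l\ge L_0-1}l\,e^{-l/180},$$
which tends to zero. $\blacksquare$

**Lemma 5.** *In Example 2, there are constants $c_0,r_*>0$ with the following properties.*

(a) *$\pi_\beta\{|x|\le r_*/2\}\ge c_0$ for all large $\beta$.*

(b) *Let $\varphi$ be a speed limit that violates (2). There are segments with $\beta'\le e^{\varphi(L)}$, starting at arbitrarily high levels, that carry the initial Gibbs distribution to a distribution with $\Pr\{|x|\le r_*\}\le c_0/2$.*

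**Proof.** By Lemma 3(a), $\pi_\beta\{|x|\le r\}\ge cL^{-1}\log(1+r^3/\delta)$ for $r\le1$. Since $\log(1/\delta)=L/30$, part (a) holds for every $r_*\le 1$, with $c_0$ independent of $r_*$. We prove (b) in three steps and choose $r_*$ in the last.

*Step 1: choice of levels.* Put $\psi(L)=\min\{\varphi(L),L/60\}$. Then $\int^\infty\psi(L)L^{-2}dL=\infty$. This is clear if $\psi=\varphi$ eventually. Otherwise $\psi(l)=l/60$ for arbitrarily large $l$, and the tail of the integral from each such $l$ is at least $1/60$.

For large $n$, let $r_n=\exp(-9^n)$, and let $L_n$ be the least level with $\psi(L_n)=12\cdot9^n$. Then
$$720\cdot9^n\le L_n\le144\cdot81^n,\qquad\sum_n9^n/L_n=\infty. \tag{15}$$
The series diverges because $\int_{L_n}^{L_{n+1}}\psi(L)L^{-2}dL\le108\cdot9^n/L_n$.

All cooling is done at the speed $\beta'=e^{\psi(L)}$. For large $n$, the intrinsic duration of cooling from $L_n$ to any higher level is then at most
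$$\int_{L_n}^\infty e^{-\psi}\,dL\le e^{-\psi(L_n)/2}\int_{L_n}^\infty e^{-\sqrt L/2}\,dL\le r_n^6. \tag{16}$$

We also need a bound on displacement. Apply the generator of $Y$ to a radial cutoff function and use the first bound in Lemma 3(c). For $r\le1$ and any segment of intrinsic duration $\tau$, this gives
$$\Pr\{|Y_{\rm end}|\le r/2\}\le\Pr\{|Y_{\rm start}|\le r\}+C\tau/r^2. \tag{17}$$

*Step 2: emptying the trap.* Start $Y$ from $g$ at a level $L_{n_0}$. At each level $L_n$ we pause briefly and then cool to $L_{n+1}$. Let $p_n$ be the probability that $|Y|\le r_n^{1/3}$ on arrival at $L_n$.

Fix $n$, and write $r=r_n$ and $L=L_n$. Let $\gamma$ and $\Pi$ be the density and distribution function of $|x|$ under $g$, and let $\kappa=\Pi(r^2)/\Pi(r)$. By Lemma 3(a), $\gamma(u)\ge c/(Lu)$ for $\delta^{1/3}\le u\le1$, and $g$ is constant up to bounded factors on $\{|x|\le\delta^{1/3}\}$. Since $r^6\ge\delta$ by (15), it follows that
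$$1-\kappa\ge c\,9^n/L,\qquad\Pi(u)/\gamma(u)\le CLu\quad(u\le r).$$

Define a radial function $H$ by
$$H'(u)=\frac1{\gamma(u)}\int_0^u\big(\mathbf 1_{[0,r^2]}-\kappa\mathbf 1_{[0,r]}\big)\gamma .$$
Its gradient is Lipschitz and vanishes for $u\ge r$, and its oscillation is at most $CLr^2$. Moreover,
$$(\Delta+\nabla\log g\cdot\nabla)H=\mathbf 1\{|x|\le r^2\}-\kappa\mathbf 1\{|x|\le r\}.$$
Apply Dynkin's formula to a pause of intrinsic duration $r$. It shows that, at some moment of the pause,
$$\Pr\{|Y|\le r^2\}\le\kappa\Pr\{|Y|\le r\}+CLr .$$
We end the pause at that moment, which is deterministic.

By (17), the probability on the right is at most $p_n+Cr^{1/3}$. Now cool to $L_{n+1}$. Using (15)–(17) and $r_{n+1}^{1/3}=r^3\le r^2/2$, we obtain
$$p_{n+1}\le(1-c\,9^n/L_n)\,p_n+Cr_n^{1/3}.$$
The last terms are summable, while $\sum9^n/L_n$ diverges. Hence $p_n\to0$.

*Step 3: dispersal.* Stop the recursion at a large $n$ with $p_n\le c_0/16$, and cool directly from $L_n$ to a level $\bar L$. By (16) and (17), whatever the value of $\bar L$, we then have $|Y|>r_n^{1/3}/2$ with probability at least $1-c_0/8$. Pause at $\bar L$ for one unit of intrinsic time.

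Let $A$ be the event that the path enters the ball $\{|x|\le\bar L^{-1/4}\}$ during this pause, or ends in $\{|x|\le r_*\}$. By Lemma 3(c), the drift outside the first ball is bounded, in intrinsic time, by a constant independent of $\bar L$. Removing the drift inside that ball does not change the probability of $A$. Girsanov's theorem and the Cauchy–Schwarz inequality therefore give, for each starting point,
$$\Pr(A)\le C\,Q(A)^{1/2},$$
where $Q$ is the law of the Brownian motion on $S^3$ with generator $\Delta$.

This Brownian motion does not hit the pole, and its density at time 1 is bounded. Thus $Q(A)\le Cr_*^3+o(1)$ as $\bar L\to\infty$, uniformly over starting points with $|x|\ge r_n^{1/3}/2$. The constants $C$ do not depend on $n$ or $\varphi$. We may therefore fix $r_*$ once and for all so that $\Pr(A)\le c_0/8$ from these starting points whenever $\bar L$ is large enough.

The resulting segment ends with $\Pr\{|Y|\le r_*\}\le c_0/4$. Its intrinsic duration is at most $1+2\sum_{n\ge n_0}r_n\le2$. For large $n_0$, Lemma 4 yields (b). $\blacksquare$

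**Theorem 2.** *Let $\varphi$ be a speed limit that violates (2), and let $\bar\beta(t)$ be any function that tends to infinity. In Example 2, there is a schedule that obeys $\varphi$, satisfies $\beta(t)\le\bar\beta(t)$ for large $t$, and makes the process weakly ergodic, but under which $\mu P^{(t_0,t)}$ fails to converge weakly for every $\mu$ and $t_0$.*

**Proof.** Choose a sequence of segments from Lemma 5(b), with starting levels tending to infinity, each starting above the level at which its predecessor ends. Extend each at speed $\beta'=1$ to the starting level of the next. Insert a pause before each segment.

At a fixed temperature, the diffusion converges to $\pi_\beta$ in $L^1$, uniformly over initial distributions. Make the $i$th pause so long that it brings every distribution within $c_0/(8i)$ of $\pi_\beta$. This ensures weak ergodicity. Prolong the pause, if necessary, until $\bar\beta$ stays above the final value of $\beta$ in the extended segment that follows. Then $\beta\le\bar\beta$ from the end of the first pause on.

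Let $F$ be continuous, with $\mathbf 1\{|x|\le r_*/2\}\le F\le\mathbf 1\{|x|\le r_*\}$. By Lemma 5, the expectation of $F$ is at least $7c_0/8$ at the end of every late inserted pause. It is at most $5c_0/8$ at the end of the original segment that follows. $\blacksquare$

Theorems 1 and 2 together give the characterization.

**Theorem 3. (Main result.)** *For a speed limit $\varphi$, the following are equivalent.*

(i) $\displaystyle\int_1^\infty\varphi(L)L^{-2}\,dL<\infty$.

(ii) *For every analytic problem and every schedule obeying $\varphi$,*
$$\lim_{t_0\to\infty}\ \sup_{t\ge t_0}\big\|\pi_{\beta(t_0)}P^{(t_0,t)}-\pi_{\beta(t)}\big\|=0 .$$

(iii) *For every analytic problem and every schedule obeying $\varphi$, weak ergodicity implies strong ergodicity.*

*When these conditions hold, the limit distribution in* (iii) *is $\pi_\infty$.*

**Proof.** Theorem 1(a) shows that (i) implies (ii). The proof of Theorem 1(b) shows that (ii) implies (iii), with limit $\pi_\infty$. Theorem 2 shows that (iii) implies (i). $\blacksquare$

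The statement about (1) is the case in which $\varphi(L)=L/(\log L)^p$ for large $L$.

## 4. Convergence of Continuous Simulated Annealing Methods

For finite problems, with exponential acceptance probabilities and a symmetric, connected neighborhood structure, a familiar rule applies. Every decreasing temperature sequence that tends to zero and stays above $K/\log n$, with $K$ large, gives convergence in distribution; see Corollary 2 of Anily and Federgruen, and Geman and Geman (1984) for the Gibbs sampler. Our results show that this rule is false for analytic problems, and they identify what must be added to it.

**Corollary 1.** (a) *For every analytic problem there is a constant $K$ with the following property. If $\beta(t)\le(\log t)/K$ for large $t$, and the schedule obeys a speed limit satisfying (2), then the state converges in distribution to $\pi_\infty$ from every start.*

(b) *If the speed limit violates (2), then in Example 2 no value of $K$ guarantees convergence in distribution.*

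**Proof.** (a) We verify weak ergodicity by the usual ergodic coefficient argument. Write $\beta_*=\beta(n+1)$. On $[n,n+1]$, the process without drift is a Brownian motion run for a time between $1/\beta_*$ and 1. Its transition kernel $Q_x$ thus has density at least $e^{-C\beta_*}$. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$Q_x(A)^2\le e^{C\beta_*}P^{(n,n+1)}(x,A).$$
Hence, for a suitable $K$, we have $P^{(n,n+1)}(x,A)\ge e^{-K\beta_*}$ whenever $A$ has at least half the volume of $M$.

Every measurable set or its complement is of this kind. The ergodic coefficient of $P^{(n,n+1)}$ is therefore at least $e^{-K\beta_*}\ge1/(n+1)$ for large $n$. These bounds have a divergent sum, so the process is weakly ergodic, and Theorem 1(b) applies.

(b) Apply Theorem 2 with $\bar\beta(t)=\sqrt{\log t}$. $\blacksquare$

Theorem 3 is a statement about classes of problems and schedules. A particular problem may tolerate faster cooling. Suppose, for instance, that $j=0$ in (8), as happens when the global minima are nondegenerate. Then $D=s-\bar s$ in (10), and the term $\ell/L^2$ in (4) improves to $1/L^2$. Taking $\ell=cL$ shows that weak and strong ergodicity are equivalent whenever $\beta'\le\beta^c$, for a constant $c>0$ that depends on the problem. The need for (2) thus comes from the logarithmic factor in (8).

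Two questions remain open. Example 2 has dimension 13, and we do not know the smallest dimension in which monotone cooling can separate the two ergodicity concepts for an analytic cost. Second, Anily and Federgruen asked for conditions under which a process that is not weakly ergodic converges to a limit depending on its starting state. Theorem 2 shows that (2) is necessary for a speed limit to guarantee such convergence for all analytic problems. We have not proved that it is sufficient.
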